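\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Sn}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\Adep}{\textup{\textbf{[A$\star$dep]}}}
\newcommand{\Afloor}{\textup{\textbf{[Afloor]}}}
\newcommand{\Aenv}{\textup{\textbf{[Aenv]}}}
\newcommand{\Acover}{\textup{\textbf{[Acover]}}}

\title{Optimal oracle inequalities for the MLE in misspecified\\ hidden Markov models, without forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
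\maketitle

\begin{abstract}
Hidden Markov models are often fitted to time series that they did not generate. We study the penalized maximum likelihood estimator in this situation, with the Kullback--Leibler divergence rate as loss. Leh\'ericy proved an oracle inequality for it when the true process and the fitted models all forget their past quickly. We remove both forgetting requirements, so that the estimator can compete with arbitrary transition matrices. For polynomially bounded models of dimension $D$, we lower the penalty from $D(\log n)^{17}(\log\log n)/n$ to $D(\log n)^3/n$ under exponential strong mixing, and to $D(\log n)^2/n$ under summable $\phi$-mixing. Both orders are optimal, as are the residual terms. With a larger leading factor, we also obtain an oracle inequality for every stationary process, mixing or not.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that $Y_1,\dots,Y_n$ are consecutive observations of a stationary process with unknown distribution $\Pb^*$, and that a family $(\Pb_\theta)_\theta$ is fitted to them by maximum likelihood. When $\Pb^*$ lies outside the family, the most one can ask is that the fitted distribution be nearly as close to $\Pb^*$ as the best member of the family. An oracle inequality is a finite sample statement of this kind. The loss attached to the likelihood is the Kullback--Leibler divergence rate $\Kb(\theta)$, which is the long-run excess logarithmic loss of predicting the process with $\Pb_\theta$.

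The families considered here are hidden Markov models (HMMs) with finitely many states. The number of states and the class of emission densities are both selected from the data by penalizing the likelihood.

For parametric misspecified HMMs, the asymptotic behaviour of the maximum likelihood estimator (MLE) was studied by \citet{MF} and \citet{DM}. For well-specified nonparametric HMMs, rates for the emission densities can be found in \citet{CGL} and \citet{AGN}. The work closest to ours is \citet{L}, whose main theorem is, as far as we know, the best available oracle inequality for $\Kb$. It assumes that the true process is exponentially $\rho$-mixing, that its conditional densities have a bounded moment, and that their logarithms depend on the remote past in a uniformly and exponentially small way. It also confines the transition probabilities of a $K$-state model to within a factor $O(\log n)$ of $1/K$, which makes the filter of every candidate forget quickly.

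Later results use other losses. \citet{ALR} need no stationarity, but they bound a random loss, the average conditional divergence along the observed trajectory. Their application to HMMs keeps the above restriction on the transitions. \citet{Lec} estimates the law of a fixed number of consecutive observations in Hellinger distance. \citet{HJW} find the minimax risk of predicting $Y_{n+1}$ from a well-specified HMM without any mixing condition, using a predictor built from a universal code. \citet{PLRH} analyse the MLE for Gaussian HMMs from independent trajectories of fixed length. None of these results bounds $\Kb$ at the fitted parameter.

We keep the estimator and the loss of \citet{L}. Here is a simplified form of our main result, Theorem~\ref{th:main}. Suppose that the initial and transition probabilities are at least $n^{-b}$, that the emission densities lie between $n^{-b}$ and $n^b$, and that a model $S$ has metric dimension $D_S$. For all $\eta\in(0,1]$ and $t\ge1$, with probability at least $1-e^{-t}$,
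\[
\Kb(\hat\theta)\le(1+\eta)\inf_S\Big\{\inf_{\theta\in S}\Kb(\theta)+\pen(S)\Big\}+\frac A\eta\,\frac{t\,\tau\log n}{n},
\]
for a penalty of order $\tau D_S(\log n)^2/(\eta n)$. Here $\tau$ is a constant if the $\phi$-mixing coefficients of $\Pb^*$ are summable, and is of order $\log n$ if its strong mixing coefficients decay exponentially. Nothing else is required of $\Pb^*$.

The general statement implies the theorem of \citet{L} with smaller powers of $\log n$ and three assumptions fewer (Corollary~\ref{cor:L}). Its penalty and residual term cannot be improved by more than a constant (Theorem~\ref{th:lower}). A polynomially small lower bound on the transitions costs only $O(1/n)$ in approximation error, so the oracle may use any transition matrix (Corollary~\ref{cor:free}). This can change the rate itself: for a binary Markov chain with one forbidden transition, the earlier restriction forces an error of order at least $(\log n)^{-2}$, while we obtain $(\log n)^2/n$. Finally, Theorem~\ref{th:nomix} dispenses with mixing of $\Pb^*$ at the price of a larger leading factor.

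The proof does not use conditional densities given the past. It uses only that the log-likelihood of a block of observations is additive up to an error $O(\log n)$ at each cut. We cut the sample into blocks whose length depends on the parameter under study, and is inversely proportional to its divergence. On such a block the log-likelihood ratio is about as large as the error made by cutting. The number of blocks is proportional to the divergence, and this gives the variance bound needed for a fast rate.

Section~\ref{sec:setting} sets up the framework, Section~\ref{sec:results} states the results and Section~\ref{sec:persp} mentions what remains open. The oracle inequalities are proved in Section~\ref{sec:proof}. Appendix~\ref{app:ex} treats the lower bound and an application to mixtures, and Appendix~\ref{app:conc} proves the concentration inequality.

\section{Notations and assumptions}\label{sec:setting}

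Throughout, $n\ge8$ and $[k]=\{1,\dots,k\}$. We write $\vee$ and $\wedge$ for maximum and minimum. An interval is a finite set $I$ of consecutive integers, and $Y_I=(Y_i)_{i\in I}$. Two intervals are adjacent if they are disjoint and their union is an interval. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

\subsection{Hidden Markov models}

The observations take values in a Polish space $\mathcal Y$ carrying a probability measure $\lambda$. A parameter $\theta=(K,\pi,Q,\gamma)$ consists of a number of states $K$, a probability vector $\pi$ and a transition matrix $Q$ on $[K]$, and probability densities $(\gamma_x)_{x\in[K]}$ with respect to $\lambda$. The law $\Pb_{\theta,k}$ of $k$ observations has density
\[
p_\theta(y_1,\dots,y_k)=\sum_{x_1,\dots,x_k}\pi(x_1)\gamma_{x_1}(y_1)\prod_{i=2}^kQ(x_{i-1},x_i)\gamma_{x_i}(y_i).
\]
For an interval $I$, put $\ell_\theta(I)=\log p_\theta(Y_I)$, with $\ell_\theta(\emptyset)=0$. Thus the chain is restarted from $\pi$ at the left end of $I$.

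\subsection{The model selection estimator}

Let $\mathcal M$ be countable and let $(S_{K,M})$ be a family of models indexed by a subset of $\{1,2,\dots\}\times\mathcal M$. The parameters in $S_{K,M}$ have $K$ states. The models may depend on $n$, and their union is $\Sn$. Fix weights $w_M\ge0$ with $\sum_Me^{-w_M}\le e-1$.

The estimator is any $(\hat K,\hat M,\hat\theta)$ with $\hat\theta\in S_{\hat K,\hat M}$ and
\begin{equation}\label{eq:mle}
\ell_{\hat\theta}([n])-n\pen(\hat K,\hat M)\ge\sup_{K,M}\ \sup_{\theta\in S_{K,M}}\big\{\ell_\theta([n])-n\pen(K,M)\big\}-1 .
\end{equation}
This includes exact maximizers. We take for granted the measurability of the loss of $\hat\theta$ and of the envelope $W$ defined below.

\subsection{Assumptions on the true distribution}

The process $(Y_t)_{t\in\mathbb Z}$ is always assumed stationary under $\Pb^*$, and $\Pb^*_k$ is the law of $Y_{[k]}$. Its mixing coefficients are
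\[
\alpha(k)=\sup|\Pb^*(A\cap A')-\Pb^*(A)\Pb^*(A')|,\qquad
\phi(k)=\sup|\Pb^*(A'\mid A)-\Pb^*(A')|,
\]
where $A\in\sigma(Y_t,t\le0)$ has positive probability and $A'\in\sigma(Y_t,t\ge k)$.

\begin{description}
\item[\Adep] The integer $\tau\ge1$ satisfies at least one of the conditions
\[
(\phi)\quad\sum_{j\ge1}\phi(j\tau)\le\frac14,\qquad\qquad
(\alpha)\quad\alpha(j\tau)\le n^{-8j}\ \text{ for all }j\ge1 .
\]
\end{description}

If $\Phi=\sum_{k\ge1}\phi(k)$ is finite, then $(\phi)$ holds with $\tau=1\vee\lceil4\Phi\rceil$, because $\phi$ is nonincreasing. This covers every stationary HMM whose hidden chain is uniformly ergodic. If $\alpha(k)\le e^{-c_*k}$ for $k\ge n_*$, then $(\alpha)$ holds with
\begin{equation}\label{eq:tau}
\tau=n_*\vee\lceil8(\log n)/c_*\rceil .
\end{equation}
Since $4\alpha\le\rho$ \citep{B}, this covers the condition $\rho(k)\le4e^{-c_*k}$, $k\ge n_*$, imposed on the $\rho$-mixing coefficients by \citet{L}.

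\subsection{Model assumptions}

Fix a number $B\ge\log n$, and note that $B\ge2$. Define the envelope
\[
W(y)=\sup_{(K,\pi,Q,\gamma)\in\Sn}\Big|\log\Big(\frac1K\sum_{x\in[K]}\gamma_x(y)\Big)\Big| .
\]
\begin{description}
\item[\Afloor] For every parameter in $\Sn$, all entries of $\pi$ and $Q$ are at least $e^{-B}$.
\item[\Aenv] $\E^*[W(Y_1)\one_{W(Y_1)>B}]\le B/n$.
\item[\Acover] The set of emission densities occurring in $S_{K,M}$ can be split into at most $e^{E_{K,M}}<\infty$ classes, so that two densities in the same class differ by at most $e^{-4B}$ on $\{W\le B\}$.
\end{description}
The complexity of $S_{K,M}$ is
\[
H_{K,M}=KE_{K,M}+(K^2-1)\log(nB).
\]

The main example is the following. We call the models \emph{polynomially bounded}, with exponent $b\ge1$ and dimensions $(m_M)$, if
\begin{itemize}
\item all entries of $\pi$ and $Q$ are at least $n^{-b}$;
\item all emission densities take values in $[n^{-b},n^b]$;
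\item for every $\delta\in(0,1]$, the emission densities of $S_{K,M}$ can be split into at most $(n^b/\delta)^{m_M}$ classes of diameter at most $\delta$ in supremum norm.
\end{itemize}
In that case the three assumptions hold for every $\Pb^*$, with
\begin{equation}\label{eq:poly}
B=b\log n,\qquad W\le B,\qquad H_{K,M}\le5b\,D_{K,M}\log n,\qquad D_{K,M}:=m_MK+K^2-1 .
\end{equation}

\subsection{Limit and properties of the normalized log-likelihood}

For any parameter $\theta$, whether or not it is in $\Sn$, set
\[
\Kb(\theta)=\liminf_{k\to\infty}\frac1k\KL(\Pb_k^*\,\|\,\Pb_{\theta,k})\in[0,\infty].
\]
This coincides with the prediction error of \citet{L} in the setting of that paper. The following lemma is a standard subadditivity argument, in the spirit of \citet{Ler}. It is proved in Section~\ref{sec:algebra}.

\begin{lemma}\label{lem:rate}
Assume \Afloor{} and \Aenv. There exist $l^*\in[0,\infty]$ and real numbers $l(\theta)$ such that, for all $\theta\in\Sn$ and $k\ge1$,
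\[
\Kb(\theta)=l^*-l(\theta),\qquad|\E^*\ell_\theta([k])-k\,l(\theta)|\le B,\qquad
\KL(\Pb_k^*\,\|\,\Pb_{\theta,k})\le k\Kb(\theta)+B .
\]
\end{lemma}

\section{Main results}\label{sec:results}

\subsection{Oracle inequality for the prediction error}

\begin{theorem}\label{th:main}
There is a numerical constant $C_0$ with the following property. Assume \Adep, \Afloor, \Aenv{} and \Acover. Let $\eta\in(0,1]$ and suppose that, for all $K$ and $M$,
\[
\pen(K,M)\ge\frac{C_0}{\eta}\,\frac{B\tau\,(H_{K,M}+w_M)}{n}.
\]
Then for every $t\ge1$, with probability at least $1-e^{-t}-n\Pb^*(W(Y_1)>B)$,
\[
\Kb(\hat\theta)\le(1+\eta)\inf_{K,M}\Big\{\inf_{\theta\in S_{K,M}}\Kb(\theta)+\pen(K,M)\Big\}+\frac{C_0}{\eta}\,\frac{B\tau\,t}{n}.
\]
\end{theorem}

To compare this with \citet{L}, we recall three assumptions on the models made there. In them $K\le n$ and $C_Q,C_\gamma,C_{\rm aux}\ge1$.
\begin{itemize}
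\item[(L1)] All entries of $K\pi$ and $KQ$ belong to $[(C_Q\log n)^{-1},C_Q\log n]$.
\item[(L2)] $\Pb^*(W(Y_1)\ge C_\gamma u\log n)\le e^{-u}$ for all $u\ge1$.
\item[(L3)] For all $D,\delta>0$, the functions $\gamma_x\one_{W\le D}$ arising from $S_{K,M}$ are covered by at most $(1\vee C_{\rm aux}(M,K,D,n)/\delta)^{m_M}$ brackets of size $\delta$ in supremum norm.
\end{itemize}

\begin{corollary}\label{cor:L}
Assume \textup{(L1)--(L3)}, that $n\ge C_Q$, and that $\alpha(k)\le e^{-c_*k}$ for $k\ge n_*$. There is a constant $A$, depending only on $C_\gamma$, $c_*$ and $n_*$, such that the following holds for $\eta\in(0,1]$ and $t\ge1$. If
\[
\pen(K,M)\ge\frac A\eta\frac{(\log n)^3}{n}\Big\{w_M+D_{K,M}\Big((\log n)^2+\log C_{\rm aux}\big(M,K,3C_\gamma(\log n)^2,n\big)\Big)\Big\},
\]
then with probability at least $1-e^{-t}-n^{-2}$,
\[
\Kb(\hat\theta)\le(1+\eta)\inf_{K,M}\Big\{\inf_{\theta\in S_{K,M}}\Kb(\theta)+\pen(K,M)\Big\}+\frac A\eta\,\frac{t(\log n)^3}{n}.
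\]
\end{corollary}

\begin{proof}
Take $B=3C_\gamma(\log n)^2$ and $\tau$ as in \eqref{eq:tau}. By (L1), the entries of $\pi$ and $Q$ are at least $n^{-3}\ge e^{-B}$. By (L2), $\Pb^*(W(Y_1)>B)\le n^{-3}$, and integrating the tail gives
\[
\E^*[W(Y_1)\one_{W(Y_1)>B}]\le(B+C_\gamma\log n)n^{-3}\le B/n .
\]
By (L3), \Acover{} holds with $E_{K,M}=m_M(4B+\log C_{\rm aux}(M,K,B,n))$. Apply Theorem~\ref{th:main}.
\end{proof}

Corollary~\ref{cor:L} implies the main theorem of \citet{L}. It does not use the assumptions called [A$\star$forget], [A$\star$tail] and [Agrowth] there, and it replaces $\rho$-mixing by $\alpha$-mixing. The table compares the orders for fixed $\eta$ and polynomial $C_{\rm aux}$, leaving out the weights. The last two rows follow from \eqref{eq:poly}.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $n\pen/D_{K,M}$ & $n\times$ residual\\
\hline
\citet{L} & $(\log n)^{17}\log\log n$ & $t(\log n)^{10}$\\
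Corollary~\ref{cor:L} & $(\log n)^5$ & $t(\log n)^3$\\
Polynomially bounded, exponential $\alpha$-mixing & $(\log n)^3$ & $t(\log n)^2$\\
Polynomially bounded, summable $\phi$-mixing & $(\log n)^2$ & $t\log n$\\
\hline
\end{tabular}
\end{center}

\subsection{Optimality of the penalty and of the residual term}

\begin{theorem}\label{th:lower}
Let $n\ge55$ and $B\ge26\log n$. Let $d$ and $g$ be integers with $1\le d\le\sqrt n$ and $1\le g\le(\log n)/4$. There is a stationary process on a finite set, with $\alpha(k)\le e^{-k}$ for all $k\ge1$, and there are two models of one-state HMMs with $W\le B$, such that every exact MLE satisfies
\begin{equation}\label{eq:lower}
\Kb(\hat\theta)\ge2\inf_\theta\Kb(\theta)+\frac{Bgd}{24n}
\end{equation}
\begin{enumerate}
\item with probability at least $1/5$ in the first model, which has $2^d$ elements;
\item with probability at least $e^{-4d}$ in the second model, which has two elements.
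\end{enumerate}
When $g=1$, the process is i.i.d.\ and both models are well specified.
\end{theorem}

For $g=1$, condition $(\phi)$ holds with $\tau=1$. For $g=\lfloor(\log n)/4\rfloor$, condition $(\alpha)$ holds with $\tau=\lceil8\log n\rceil\le Cg$. The first model has complexity $H=d\log2$. Hence, in both mixing regimes, neither $B\tau H/n$ nor $B\tau t/n$ can be replaced in Theorem~\ref{th:main} by a quantity of smaller order, for $H$ and $t$ up to order $\sqrt n$.

When $B=26\log n$, the first model is polynomially bounded with dimension $\lceil d/\log n\rceil$. The last two rows of the table are therefore optimal. These are worst-case statements, and a particular model may allow a smaller penalty.

\subsection{Oracle inequality without mixing}

For an integer $\tau\ge1$, let $S^\tau_{K,M}$ be the set of parameters in $S_{K,M}$ for which any two rows of $Q^\tau$ are at total variation distance at most $1/5$. In the next result the estimator is still computed on the whole of $\Sn$.

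\begin{theorem}\label{th:nomix}
There is a numerical constant $C_0$ with the following property. Assume \Afloor{} and \Acover, and that $W\le B$ everywhere. Let $\tau\ge1$ be an integer and suppose that $\pen(K,M)\ge C_0B\tau(H_{K,M}+w_M)/n$ for all $K$ and $M$. Then for every stationary distribution $\Pb^*$,
\[
\E^*\Kb(\hat\theta)\le\inf_{K,M}\Big\{C_0B\tau\inf_{\theta\in S^\tau_{K,M}}\Kb(\theta)+3\pen(K,M)\Big\}+\frac{C_0B^2\tau}{n}.
\]
\end{theorem}

Under (L1) one has $S^\tau_{K,M}=S_{K,M}$ for $\tau=\lceil2C_Q\log n\rceil$. For polynomially bounded models satisfying (L1), stationarity alone thus yields the oracle risk up to logarithmic factors.

The factor $B$ in front of the approximation error is necessary. Let $\lambda$ be uniform on $\{0,1\}$, let $Y_0\sim\lambda$, and let $Y_t=Y_0$ for all $t$. Fit the one-state model consisting of all densities $\gamma\ge e^{-B}$. Then $\inf\Kb=\log2$ and one may take $\tau=1$ and $\pen\le CB^2/n$. But the exact MLE gives density $e^{-B}$ to the symbol that was not observed, so $\Kb(\hat\theta)\ge B/2$.

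\subsection{Arbitrary transition matrices and adaptive estimation}

Let $b\ge2$. For each $M$, let $\Gamma_M$ be a set of densities bounded by $n^b$ which, for every $\delta\in(0,1]$, can be split into at most $(n^b/\delta)^{m_M}$ classes of diameter at most $\delta$ in supremum norm. For $K\le n$, let $T_{K,M}$ be the set of \emph{all} $K$-state parameters with emission densities in $\Gamma_M$. Their chains may be periodic, reducible or arbitrarily slow. Define
\[
\theta^\sharp=\Big(K,\ \big(1-\tfrac1n\big)\pi+\tfrac1{nK},\ \big(1-\tfrac1n\big)Q+\tfrac1{nK},\ \big(1-\tfrac1n\big)\gamma+\tfrac1n\Big),
\]
with the constants added to each entry, and let $S_{K,M}=\{\theta^\sharp:\theta\in T_{K,M}\}$. \citet{L} regularizes the emission densities in this way. Theorem~\ref{th:main} allows us to do the same to the chain.

\begin{corollary}\label{cor:free}
Assume \Adep. There is a constant $A$ depending only on $b$ such that the following holds for $\eta\in(0,1]$ and $t\ge1$. If $\pen(K,M)\ge A\tau(\log n)(D_{K,M}\log n+w_M)/(\eta n)$, then with probability at least $1-e^{-t}$,
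\[
\Kb(\hat\theta)\le(1+\eta)\inf_{K\le n,\,M}\Big\{\inf_{\theta\in T_{K,M}}\Kb(\theta)+\pen(K,M)\Big\}+\frac A\eta\,\frac{t\,\tau\log n}{n}.
\]
\end{corollary}

\begin{proof}
The models $S_{K,M}$ are polynomially bounded, so \eqref{eq:poly} and Theorem~\ref{th:main} apply. On $k$ observations we have $p_{\theta^\sharp}\ge(1-1/n)^{2k}p_\theta$, whence $\Kb(\theta^\sharp)\le\Kb(\theta)+4/n$.
\end{proof}

For example, consider the stationary binary chain in which a $1$ is always followed by a $0$, and a $0$ by a fair coin toss. Corollary~\ref{cor:free} gives an error of order $(\log n)^2/n$. In contrast, let $\theta$ satisfy (L1), put $L=C_Q\log n$, and let $u$ be the average over the states of the probability of emitting a $1$. Whatever the past, $\theta$ predicts a $1$ with probability in $[u/L,Lu]$. If $u\le1/(4L)$, the conditional divergence after a $0$ is at least $1/8$. Otherwise the conditional divergence after a $1$ is at least $1/(4L^2)$. The symbols $0$ and $1$ have probabilities $2/3$ and $1/3$, so $\Kb(\theta)\ge1/(12L^2)$, however many states are used.

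We now return to the nonparametric application of \citet{L}. Let $\mathcal Y=\mathbb R$, let $\lambda$ have the standard Cauchy density $G$, and let $\psi$ be the Lebesgue density proportional to $e^{-y^p}$, where $p\ge2$ is even. For $M\le n$, let $\Gamma_M$ consist of the convex combinations of $M$ functions
\[
f_{\mu,s}(y)=\frac1{sG(y)}\,\psi\Big(\frac{y-\mu}{s}\Big),\qquad|\mu|\le n,\quad\frac1n\le s\le n .
\]

\begin{corollary}\label{cor:mix}
Let $\Pb^*$ be a stationary HMM with a finite, irreducible and aperiodic hidden chain. Suppose that its emission densities $\gamma^*_x$ satisfy, for some $\beta>0$, $q\ge0$, $A$ and $M_0$,
\begin{equation}\label{eq:approx}
\max_x\inf_{f\in\Gamma_M}\KL(\gamma^*_x\,\|\,f)\le AM^{-2\beta}(\log M)^{2\beta q}\qquad(M_0\le M\le n).
\end{equation}
Take $\pen(K,M)=u_n(KM+K^2)(\log n)^2/n$, where $u_n\le\log n$ tends to infinity as slowly as one wishes. Then, almost surely,
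\[
\Kb(\hat\theta)=O\bigg(\Big(\frac{u_n(\log n)^{2+q}}{n}\Big)^{2\beta/(2\beta+1)}\bigg).
\]
\end{corollary}

Condition \eqref{eq:approx} is the approximation bound that \citet[Section~3.2]{L} derives from \citet{KRV} for locally $\beta$-H\"older log-densities, under tail, moment and monotonicity conditions. The rate obtained there is $(\log n)^2((\log n)^{16+q}/n)^{2\beta/(2\beta+1)}$, and it requires all true transition probabilities to be positive.

\section{Perspectives}\label{sec:persp}

We have found the optimal orders under exponential $\alpha$-mixing and under summable $\phi$-mixing. Under exponential $\rho$-mixing, our upper and lower bounds differ by a factor $\log n$. We also do not claim that the powers in Corollary~\ref{cor:L} are optimal, nor that the part of $H_{K,M}$ due to the transition matrix is needed in full.

The penalty in Theorem~\ref{th:main} requires an upper bound on $\tau$. A slowly diverging factor removes this need asymptotically, as in Corollary~\ref{cor:mix}, but a data-driven calibration would be preferable. It would also be useful to know how the best leading factor moves from $1+\eta$ to the order of $B$ as mixing deteriorates.

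\section{Proof of the oracle inequalities (Theorems~\ref{th:main} and~\ref{th:nomix})}\label{sec:proof}

\subsection{Overview of the proof}

If $l^*=\infty$, then $\Kb$ is infinite on $\Sn$ and there is nothing to prove. We assume from now on that $l^*<\infty$.

We first treat extreme observations as missing. Let $\tl_\theta(I)$ be defined like $\ell_\theta(I)$, with $\gamma_x(y)$ replaced by $1$ for all $x$ whenever $W(y)>B$.

\begin{lemma}\label{lem:trunc}
Assume \Afloor, \Aenv{} and \Acover.
\begin{enumerate}
\item For all $\theta\in\Sn$ and adjacent intervals $I,J$, we have $|\tl_\theta(I\cup J)-\tl_\theta(I)-\tl_\theta(J)|\le B$ and $|\tl_\theta(I)|\le3B|I|$.
\item If $\theta\in\Sn$ and $|I|\le n$, then $\E^*|\tl_\theta(I)-\ell_\theta(I)|\le3B$.
\item The model $S_{K,M}$ can be split into at most $e^{4H_{K,M}}$ cells so that, for $\theta,\theta'$ in the same cell, $|\tl_\theta([n])-\tl_{\theta'}([n])|\le2$ for every value of the sample.
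\end{enumerate}
\end{lemma}

The probabilistic tool is a Bernstein-type inequality for almost additive functionals. Its variance factor is determined by a first moment condition on short intervals. It is proved in Appendix~\ref{app:conc}.

\begin{theorem}\label{th:conc}
Assume \Adep{} and let $m\in[n]$. Let $F(I)=f_{|I|}(Y_I)$ for measurable functions $f_k$, with $F(\emptyset)=0$. Suppose that
\begin{itemize}
\item[\textup{(F1)}] $|F(I\cup J)-F(I)-F(J)|\le1$ for all adjacent intervals $I,J$;
\item[\textup{(F2)}] $|F(I)|\le1$ when $|I|\le\tau$;
\item[\textup{(F3)}] $\E^*|F(I)|\le1$ when $|I|\le m$.
\end{itemize}
Then for $|s|\le c$,
\[
\log\E^*\exp\big\{s\big(F([n])-\E^*F([n])\big)\big\}\le Cs^2\,\frac nm .
\]
\end{theorem}

Applying it to log-likelihood ratios, with $m$ depending on the two parameters, gives the following control.

\begin{proposition}\label{prop:unif}
There is a numerical constant $c_1\in(0,1]$ with the following property. Assume \Adep, \Afloor, \Aenv{} and \Acover. Fix $\theta_0\in\Sn$ and $\epsilon\in(0,1]$, and put
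\[
a=\frac{c_1\epsilon}{B\tau},\qquad Z_\theta=\tl_{\theta_0}([n])-\tl_\theta([n]).
\]
For each $\theta\in\Sn$,
\begin{equation}\label{eq:mgf}
\E^*\exp\Big\{\pm a\big(Z_\theta-n\Kb(\theta)+n\Kb(\theta_0)\big)-a\epsilon n\big(\Kb(\theta)+\Kb(\theta_0)\big)\Big\}\le e .
\end{equation}
Moreover, there is a bounded measurable function $\Delta$ of the sample, with $\E^*e^\Delta\le1$, such that for every value of the sample, all $K,M$ and all $\theta\in S_{K,M}$,
\begin{equation}\label{eq:unif}
(1-\epsilon)n\Kb(\theta)-(1+\epsilon)n\Kb(\theta_0)-Z_\theta\le\frac{\Delta+5H_{K,M}+w_M+12}{a}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Choose $K_0,M_0$ and $\theta_0\in S_{K_0,M_0}$ such that $\Kb(\theta_0)+\pen(K_0,M_0)$ is within $1/n$ of its infimum. Take $\epsilon=\eta/3$. If $C_0\ge15/c_1$, then
\begin{equation}\label{eq:pen}
n\pen(K,M)\ge(5H_{K,M}+w_M)/a\qquad\text{for all }K,M .
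\end{equation}
By Markov's inequality, the event on which $\Delta\le t$ and $W(Y_i)\le B$ for all $i\in[n]$ has at least the announced probability. On this event $\tl_\theta([n])=\ell_\theta([n])$ for all $\theta$, so \eqref{eq:mle} gives
\begin{equation}\label{eq:basic}
Z_{\hat\theta}\le n\pen(K_0,M_0)-n\pen(\hat K,\hat M)+1 .
\end{equation}
Combining \eqref{eq:unif}, \eqref{eq:pen} and \eqref{eq:basic}, and using $a\le1$, we get
\[
(1-\epsilon)\Kb(\hat\theta)\le(1+\epsilon)\Kb(\theta_0)+\pen(K_0,M_0)+\frac{t+13}{an}.
\]
Since $(1+\epsilon)/(1-\epsilon)\le1+\eta$ and $t\ge1$, the theorem follows for $C_0$ large enough.
\end{proof}

For Theorem~\ref{th:nomix}, we apply the proposition under the law of the oracle and then change measure. \citet[Lemma~1]{Lec} uses such a change of measure to pass from independent to dependent data. It rests on the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
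\E_Pf\le\KL(P\,\|\,P')+\log\E_{P'}e^f,
\end{equation}
valid for probability measures $P,P'$ and bounded measurable $f$.

\begin{proof}[Proof of Theorem~\ref{th:nomix}]
Here $\tl=\ell$, and \Aenv{} holds under every distribution. Fix $\theta_0\in S^\tau_{K_0,M_0}$. Let $\Pb^\circ$ be the stationary HMM with the transition matrix and emission densities of $\theta_0$, and let $\Kb^\circ$ be the divergence rate with $\Pb^\circ$ in place of $\Pb^*$.

By Dobrushin's contraction inequality, $\phi(j\tau)\le5^{-j}$ under $\Pb^\circ$, so $(\phi)$ holds. The stationary vector of the chain has entries at least $e^{-B}$. Hence the density of $\Pb^\circ_k$ is within a factor $e^{B}$ of $p_{\theta_0}$ for every $k$. It follows that $\Kb^\circ(\theta_0)=0$ and, by Lemma~\ref{lem:rate}, that
\[
\KL(\Pb^*_n\,\|\,\Pb^\circ_n)\le R:=n\Kb(\theta_0)+2B .
\]

Apply Proposition~\ref{prop:unif} to $\Pb^\circ$ with $\epsilon=1/2$. For $C_0$ large, \eqref{eq:pen} holds. Since \eqref{eq:unif} is valid for every value of the sample, \eqref{eq:basic} yields
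\[
\tfrac12n\Kb^\circ(\hat\theta)\le n\pen(K_0,M_0)+(\Delta+13)/a,
\]
and $\E^*\Delta\le R$ by \eqref{eq:dv}.

It remains to compare $\Kb$ with $\Kb^\circ$. For fixed $\theta\in\Sn$, inequality \eqref{eq:mgf} under $\Pb^\circ$ with the plus sign, together with \eqref{eq:dv}, gives $\E^*Z_\theta\le\frac32n\Kb^\circ(\theta)+(R+1)/a$. Lemma~\ref{lem:rate} gives $\E^*Z_\theta\ge n\Kb(\theta)-R$. Therefore
\[
n\Kb(\theta)\le R+\tfrac32n\Kb^\circ(\theta)+(R+1)/a\qquad\text{for all }\theta\in\Sn .
\]
This inequality is deterministic, so it applies to $\hat\theta$. We obtain
\[
n\E^*\Kb(\hat\theta)\le R+3n\pen(K_0,M_0)+(4R+40)/a .
\]
Substitute $a=c_1/(2B\tau)$ and take the infimum over $K_0$, $M_0$ and $\theta_0$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs of Lemmas~\ref{lem:rate} and~\ref{lem:trunc}}\label{sec:algebra}

We start with two elementary facts on products of positive matrices. Estimates of this type go back to \citet{FK}. Let $\pi$ and $Q$ have entries at least $e^{-B}$, so that $K\le e^B$. For nonzero vectors $g_1,\dots,g_k\in[0,\infty)^K$, let
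\[
\Lambda(g_1,\dots,g_k)=\sum_{x_1,\dots,x_k}\pi(x_1)g_1(x_1)\prod_{i=2}^kQ(x_{i-1},x_i)g_i(x_i)>0 .
\]

\begin{lemma}\label{lem:alg}
\textup{(a)} For $1\le i<k$,
\[
|\log\Lambda(g_1,\dots,g_k)-\log\Lambda(g_1,\dots,g_i)-\log\Lambda(g_{i+1},\dots,g_k)|\le B .
\]
\textup{(b)} As a function of $g_i$ alone, $\Lambda$ is a positive multiple of $\sum_x\nu(x)g_i(x)$, where $\nu$ is a probability vector with entries at least $e^{-2B}$.
\end{lemma}

\begin{proof}
The ratio $\Lambda(g_1,\dots,g_k)/\Lambda(g_1,\dots,g_i)$ equals $\Lambda(g_{i+1},\dots,g_k)$ computed with $\pi$ replaced by a convex combination of the rows of $Q$. Both initial vectors have entries in $[e^{-B},1]$, which proves (a).

For (b), summing separately over the states before and after time $i$ shows that $\Lambda$ is proportional to $\sum_x\mu(x)v(x)g_i(x)$. Here $\mu$ is $\pi$ or a convex combination of the rows of $Q$. The vector $v$ is constant if $i=k$, and otherwise equals $Qv'$ for a nonzero nonnegative vector $v'$. In both cases $\min v\ge e^{-B}\max v>0$. Take $\nu(x)=\mu(x)v(x)/\sum_{x'}\mu(x')v(x')$.
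\end{proof}

For emission densities from $\Sn$ and $\nu$ as in (b), the bound $K\le e^B$ gives
\begin{equation}\label{eq:site}
\Big|\log\sum_x\pi(x)\gamma_x(y)\Big|\le W(y)+B,\qquad\Big|\log\sum_x\nu(x)\gamma_x(y)\Big|\le W(y)+2B .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
By \Aenv, $W(Y_1)$ is integrable. By \eqref{eq:site} and Lemma~\ref{lem:alg}(a), $e_k=\E^*\ell_\theta([k])$ is finite, $e_k+B$ is subadditive and $e_k-B$ is superadditive. Fekete's lemma shows that $l(\theta)=\lim e_k/k$ exists and lies in $[(e_k-B)/k,(e_k+B)/k]$ for every $k$.

The sequence $h_k=\KL(\Pb^*_k\,\|\,\lambda^{\otimes k})\in[0,\infty]$ is superadditive, by stationarity and the nonnegativity of mutual information. Thus $h_k/k$ converges to $l^*=\sup_kh_k/k$. The remaining claims follow from $\KL(\Pb^*_k\,\|\,\Pb_{\theta,k})=h_k-e_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
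1. Almost additivity is Lemma~\ref{lem:alg}(a). By \eqref{eq:site}, $|\tl_\theta(\{i\})|\le2B$, and cutting $I$ into singletons gives $|\tl_\theta(I)|\le3B|I|$.

2. Pass from $\ell_\theta$ to $\tl_\theta$ one site at a time. By Lemma~\ref{lem:alg}(b) and \eqref{eq:site}, a site with $W(Y_i)>B$ contributes at most $W(Y_i)+2B\le3W(Y_i)$, and the other sites contribute nothing. Take expectations and use \Aenv.

3. Split $[-B,0]$ into $\lceil nB\rceil$ pieces of length at most $1/n$. Put $\theta$ and $\theta'$ in the same cell when the logarithms of corresponding entries of $(\pi,Q)$ and $(\pi',Q')$ fall in the same piece, and $\gamma_x,\gamma'_x$ are in the same class of \Acover{} for every $x$. For $K=1$ there are at most $e^{E_{1,M}}$ cells. For $K\ge2$ there are at most $e^{KE_{K,M}}\lceil nB\rceil^{K^2+K}\le e^{4H_{K,M}}$, because $K^2+K\le2(K^2-1)$.

Within a cell, replacing $(\pi,Q)$ by $(\pi',Q')$ changes each term of the likelihood by a factor at most $e$. Next replace $\gamma$ by $\gamma'$ one site at a time. Sites with $W(Y_i)>B$ are unaffected. At any other site, the sums $\sum_x\nu(x)\gamma_x(Y_i)$ and $\sum_x\nu(x)\gamma'_x(Y_i)$ are at least $e^{-3B}$ by \eqref{eq:site}, and differ by at most $e^{-4B}$. Their logarithms thus differ by at most $e^{-B}\le1/n$. The total change in the log-likelihood is at most $2$.
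\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:unif}}

Fix $\theta$, and put $\kappa=\Kb(\theta)+\Kb(\theta_0)$ and $Z(I)=\tl_{\theta_0}(I)-\tl_\theta(I)$. Since $l^*<\infty$, the law $\Pb^*_k$ has a density $p^*$. For $\vartheta\in\{\theta,\theta_0\}$, the negative part of $\log(p^*/p_\vartheta)(Y_{[k]})$ is at most $(p_\vartheta/p^*)(Y_{[k]})$, whose expectation is at most $1$. By Lemma~\ref{lem:rate},
\[
\E^*\Big|\log\frac{p^*}{p_\vartheta}(Y_{[k]})\Big|\le\KL(\Pb^*_k\,\|\,\Pb_{\vartheta,k})+2\le k\Kb(\vartheta)+B+2 .
\]
This is the only use of $p^*$, which cancels in $Z(I)$. The triangle inequality and Lemma~\ref{lem:trunc} give
\begin{equation}\label{eq:first}
\E^*|Z(I)|\le|I|\kappa+8B+4\le|I|\kappa+10B\qquad(|I|\le n).
\end{equation}
Now set
\[
F(I)=\frac{Z(I)}{11B\tau},\qquad m=n\wedge\Big(1\vee\Big\lfloor\frac{B\tau}{\kappa}\Big\rfloor\Big),
\]
with $m=n$ if $\kappa=0$. Conditions (F1) and (F2) follow from Lemma~\ref{lem:trunc}. If $m=1$, then (F3) follows from (F2). Otherwise $m\kappa\le B\tau$, and (F3) follows from \eqref{eq:first}. In all cases $n/m\le1+2n\kappa/(B\tau)$.

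Apply Theorem~\ref{th:conc} with $s=\pm11c_1\epsilon$. For a small enough numerical $c_1$,
\[
\log\E^*e^{\pm a(Z_\theta-\E^*Z_\theta)}\le Cc_1^2\epsilon^2\Big(1+\frac{2n\kappa}{B\tau}\Big)\le\frac12+a\epsilon n\kappa .
\]
By Lemmas~\ref{lem:rate} and~\ref{lem:trunc},
\begin{equation}\label{eq:mean}
|\E^*\tl_\vartheta([n])-n\,l(\vartheta)|\le4B\qquad(\vartheta\in\Sn).
\end{equation}
Hence $a|\E^*Z_\theta-n\Kb(\theta)+n\Kb(\theta_0)|\le8c_1\le1/2$ for $c_1\le1/16$. This proves \eqref{eq:mgf}.

Let $V_\theta$ denote the left side of \eqref{eq:unif}. With the minus sign, \eqref{eq:mgf} reads $\E^*e^{aV_\theta}\le e$. Choose a set $\mathcal N_{K,M}$ containing one parameter from each cell of Lemma~\ref{lem:trunc}, and define
\[
\Delta=\log\sum_{K,M}\ \sum_{\theta'\in\mathcal N_{K,M}}\exp\{aV_{\theta'}-1-4H_{K,M}-w_M-K\}.
\]
Then $\E^*e^\Delta\le\sum_{K,M}e^{-w_M-K}\le1$. The variables $V_\theta$ are uniformly bounded, by Lemma~\ref{lem:trunc} and \eqref{eq:mean}, so $\Delta$ is bounded.

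Let $\theta$ lie in the cell of $\theta'\in\mathcal N_{K,M}$. Then $|Z_\theta-Z_{\theta'}|\le2$, and \eqref{eq:mean} gives $n|\Kb(\theta)-\Kb(\theta')|\le8B+2$. Consequently
\[
aV_\theta\le aV_{\theta'}+10\le\Delta+11+4H_{K,M}+w_M+K .
\]
Since $K\le1+H_{K,M}$, this proves \eqref{eq:unif}.\qed

\appendix

\section{Proofs for the lower bound and the adaptive estimation}\label{app:ex}

\subsection{Proof of Theorem~\ref{th:lower}}

The construction uses the familiar fact that the MLE gives as little mass as it can to symbols it has not seen. We make rare symbols come in runs of length $g$. This multiplies their probability by about $g$ without making them much easier to see.

\paragraph{The process.}
Let $(\xi_t)$ be i.i.d.\ in $\{0,\dots,d\}$, with $\Pb^*(\xi_t=j)=1/n$ for $j\in[d]$. Let $Y_t$ be the last nonzero term of $\xi_{t-g+1},\dots,\xi_t$, or $0$ if there is none. Take for $\lambda$ the law of $Y_0$. We have $gd/n\le n^{-1/4}\le e^{-g}\le1/2$. Each $j\in[d]$ has mass
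\[
r=\frac{1-(1-d/n)^g}{d}\in\Big[\frac g{2n},\frac gn\Big].
\]

If $k\ge g$, then $\alpha(k)=0$. For $1\le k<g$, build $(Y'_t)_{t\ge1}$ in the same way after setting $\xi_t=0$ for $t\le0$. This sequence is independent of $(Y_t)_{t\le0}$, and it equals $(Y_t)_{t\ge1}$ outside an event of probability at most $gd/n$. Therefore $\alpha(k)\le gd/n\le e^{-k}$.

The divergence $\KL(\Pb^*_k\,\|\,\lambda^{\otimes k})$ is at most $k$ times the Shannon entropy of $\lambda$. Hence
\[
l^*\le dr\log(1/r)+dr\le2dr\log n .
\]
When $g=1$ the process is i.i.d.\ and $l^*=0$.

\paragraph{The models.}
For $U\subset[d]$, let $\gamma_U$ be the density equal to $e^{-B}$ on $U$ and to
\[
c_U=\frac{1-|U|re^{-B}}{1-|U|r}\in[1,2]
\]
elsewhere. The first model is $\{\gamma_U:U\subset[d]\}$ and the second is $\{\gamma_\emptyset,\gamma_{[d]}\}$. Both satisfy $W\le B$. Both contain $\gamma_\emptyset=1$, so $\inf\Kb\le l^*$, and both are well specified when $g=1$.

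Since $\log c_U\le2|U|r$, we have $\Kb(\gamma_U)\ge l^*+|U|r(B-2)$. If $|U|\ge d/6$, it follows that
\[
\Kb(\gamma_U)-2\inf\Kb\ge dr\Big(\frac{B-2}{6}-2\log n\Big)\ge\frac{drB}{12}\ge\frac{Bgd}{24n}.
\]
So \eqref{eq:lower} holds as soon as the MLE selects a set $\hat U$ with $|\hat U|\ge d/6$.

\paragraph{The selected set.}
In the first model, some observation lies outside $\hat U$, since otherwise $\gamma_\emptyset$ would have a larger likelihood. As $c_U$ is strictly increasing in $|U|$, the set $\hat U$ must then contain every unobserved $j\in[d]$. The number $N\le d$ of such symbols satisfies
\[
\E^*N\ge d(1-1/n)^{n+g-1}\ge de^{-1}(1-g/n)\ge d/3 .
\]
Hence $\Pb^*(N\ge d/6)\ge1/5$.

In the second model, $\hat U=[d]$ whenever all observations equal $0$. This event has probability $(1-d/n)^{n+g-1}\ge e^{-4d}$.\qed

\subsection{Proof of Corollary~\ref{cor:mix}}

Put $z=(y-\mu)/s$. Then $1/G(y)\le Cn^2(1+z^2)$, and $(1+z^2)(\psi(z)+|\psi'(z)|+|z\psi'(z)|)$ is bounded. For a constant $A_p$ depending only on $p$, we therefore have
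\[
f_{\mu,s}\le A_pn^3,\qquad|\partial_\mu f_{\mu,s}|+|\partial_sf_{\mu,s}|\le A_pn^4 .
\]
For $M\le n$, the set $\Gamma_M$ is thus the image of a subset of $[-n,n]^{3M}$ under a map that is $2A_pn^4$-Lipschitz for the supremum norms. For large $n$, the conditions of Corollary~\ref{cor:free} hold with $b=6$ and $m_M=3M$. Take $w_M=M$ and $\eta=1$. The true hidden chain is uniformly ergodic, so $(\phi)$ holds with $\tau$ independent of $n$. The penalty is then admissible for large $n$.

Let $\theta$ have the true hidden chain, with $K^*$ states, and emission densities $f_x\in\Gamma_M$. Comparing the joint laws of states and observations, the data processing inequality gives $\Kb(\theta)\le\max_x\KL(\gamma^*_x\,\|\,f_x)$. Apply Corollary~\ref{cor:free} with $t=2\log n$. For large $n$, with probability at least $1-n^{-2}$,
\[
\Kb(\hat\theta)\le A'\inf_{M_0\le M\le n}\Big\{M^{-2\beta}(\log n)^{2\beta q}+\frac{Mu_n(\log n)^2}{n}\Big\},
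\]
where $A'$ does not depend on $n$. Take $M=\lceil(n(\log n)^{2\beta q-2}/u_n)^{1/(2\beta+1)}\rceil$ and use the Borel--Cantelli lemma.\qed

\section{Proof of the concentration inequality (Theorem~\ref{th:conc})}\label{app:conc}

We first show that $F$ has exponential tails on intervals of length at most $m$. We then pass to length $n$, by a martingale argument under $(\phi)$ and by repeated halving under $(\alpha)$.

In this appendix we write $\Pb$ and $\E$ for $\Pb^*$ and $\E^*$. Put $F(i,k)=F(\{i+1,\dots,k\})$, which is $0$ if $k\le i$. By (F1) and (F2), deleting at most $j\tau$ points from one end of an interval changes $F$ by at most $2j$. In particular $|F(I)|\le2|I|$, and for $0\le i\le k$ and $j\ge1$,
\begin{equation}\label{eq:gap}
|F(0,k)-F(0,i)-F(i+j\tau,k)|\le2j+1 .
\end{equation}

\subsection{Exponential tails on short intervals}

This step adapts the stopping time arguments of Ottaviani and \citet{HJ}. For sums of $\phi$-mixing variables, see \citet{P}.

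\begin{lemma}\label{lem:tail}
Let $F_{\max}=\max_{k\le m}|F(0,k)|$. Then $\Pb(F_{\max}>u)\le2e^{-u/68}$ for all $u\ge0$. Under $(\phi)$, the same bound holds conditionally on $(Y_t)_{t\le0}$.
\end{lemma}

\begin{proof}
Let $q(u)=\Pb(F_{\max}>u)$, and let $T_u$ be the first $i\in[m]$ with $|F(0,i)|>u$, if there is one. On $\{T_u=i\}$ we have $u<|F(0,i)|\le u+2$.

By (F3), the event $\{|F(i+\tau,m)|\le4\}$ has probability at least $3/4$. Under either mixing condition, its intersection with $\{T_{27}=i\}$ has probability at least $\Pb(T_{27}=i)/2-n^{-8}$. On that intersection, \eqref{eq:gap} gives $|F(0,m)|>20$. Summing over $i$ and using (F3) again, we get $q(27)/2-n^{-7}\le1/20$. Hence $q(27)\le1/8$.

Next, for $u,v\ge0$ and $j\ge1$, \eqref{eq:gap} implies
\begin{equation}\label{eq:hj}
\{F_{\max}>u+v+2j+3\}\subset\bigcup_{i=1}^m\Big(\{T_u=i\}\cap\Big\{\max_{k\le m}|F(i+j\tau,k)|>v\Big\}\Big).
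\end{equation}
The last event depends only on $(Y_t)_{t>i+j\tau}$, and has probability at most $q(v)$ by stationarity.

Under $(\phi)$, take $v=27$ and $j=1$. For any $A\in\sigma(Y_t,t\le0)$, the event $A\cap\{T_u=i\}$ depends only on $(Y_t)_{t\le i}$. Therefore
\[
\Pb(A\cap\{F_{\max}>u+32\})\le\big(\tfrac18+\tfrac14\big)\,\Pb(A\cap\{F_{\max}>u\}).
\]
Iterating gives $\Pb(F_{\max}>u\mid A)\le2^{-\lfloor u/32\rfloor}\le2e^{-u/68}$.

Under $(\alpha)$, \eqref{eq:hj} gives $q(2u+2j+3)\le q(u)^2+n^{1-8j}$. Define
\[
u_0=27,\qquad j_r=\lceil2^r/\log n\rceil,\qquad u_{r+1}=2u_r+2j_r+3 .
\]
Since $n^{1-8j_r}\le n^{-5}n^{-2j_r}\le\frac14\exp(-2^{r+1})$, induction shows that $q(u_r)\le\frac12\exp(-2^r)$. Moreover,
\[
\frac{u_{r+1}}{2^{r+1}}\le\frac{u_r}{2^r}+\frac1{\log n}+\frac5{2^{r+1}},
\]
so $u_r\le(32+r/\log n)2^r\le34\cdot2^r$ whenever $2^r\le n$. For $34\le u\le2n$, choose $r$ with $34\cdot2^r\le u<68\cdot2^r$. Then $q(u)\le q(u_r)\le e^{-u/68}$. The claim is trivial for $u<34$, and $q(u)=0$ for $u>2n$.
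\end{proof}

\subsection{Conclusion under condition $(\phi)$}

Let $\mathcal G_i=\sigma(Y_1,\dots,Y_i)$, with $\mathcal G_0$ trivial. For $0\le i\le n$, write $F(i,n)=\sum_{j\ge0}U_j$, where
\[
U_j=F(i+j\tau,n)-F(i+(j+1)\tau,n).
\]
We have $|U_j|\le2$, and $U_j$ depends only on $(Y_t)_{t>i+j\tau}$. Thus $|\E[U_j\mid\mathcal G_i]-\E U_j|$ is at most $4\phi(j\tau)$ for $j\ge1$, and at most $4$ for $j=0$. These bounds sum to at most $5$, so (F1) gives
\begin{equation}\label{eq:doob}
\big|\E[F(0,n)\mid\mathcal G_i]-F(0,i)-\E F(i,n)\big|\le6 .
\end{equation}
Let $t_j=n\wedge jm$. Then $F(0,n)-\E F(0,n)$ is the sum of the $\lceil n/m\rceil\le2n/m$ martingale differences
\[
D_j=\E[F(0,n)\mid\mathcal G_{t_j}]-\E[F(0,n)\mid\mathcal G_{t_{j-1}}].
\]
By \eqref{eq:doob}, (F1) and (F3), we have $|D_j|\le|F(t_{j-1},t_j)|+15$. The conditional form of Lemma~\ref{lem:tail} and stationarity give, for $|s|\le1/136$,
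\[
\E[e^{sD_j}\mid\mathcal G_{t_{j-1}}]\le1+s^2\,\E[D_j^2e^{|sD_j|}\mid\mathcal G_{t_{j-1}}]\le e^{Cs^2}.
\]
Conditioning successively proves the theorem in this case.

\subsection{Conclusion under condition $(\alpha)$}

Let $\delta=1/\log n\le1/2$ and $X_k=F(0,k)-\E F(0,k)$. We compare $X_k$ with a sum of two independent halves, losing a factor $1-\delta$ each time. The idea of a dyadic decoupling that loses a proportion $1/\log n$ per level comes from the Cantor set construction of \citet{MPR}. Here the gap is chosen according to the size of the deviation.

\begin{lemma}\label{lem:dec}
Let $k=k_1+k_2\le n$, and let $X'$ be the sum of independent copies of $X_{k_1}$ and $X_{k_2}$. For all $u\ge0$,
\[
\Pb(|X_k|>u)\le\Pb\big(|X'|+7>(1-\delta)u\big)+10n^{-3}e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $U=F(0,k_1)$ and $V=F(k_1,k)$, and let $V'$ be a copy of $V$ independent of the process. For $j\ge1$, put $\bar U=\lceil F(0,k_1-j\tau)\rceil$. Then $U-2j\le\bar U\le U+2j+1$, and $\bar U$ takes at most $5n$ values. Apply the definition of $\alpha(j\tau)$ once for each of these values. For any real $z$, this gives
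\begin{align*}
\Pb(U+V>z)&\le\Pb(\bar U+V>z-2j)\\
&\le\Pb(\bar U+V'>z-2j)+5n^{1-8j}\\
&\le\Pb(U+V'>z-4j-1)+5n^{1-8j}.
\end{align*}
By (F1), $X_k$ differs from $U+V-\E(U+V)$ by at most $2$. Hence
\[
\Pb(X_k>u)\le\Pb(X'>u-4j-3)+5n^{1-8j}.
\]
Take $j=\lfloor\delta u/4\rfloor+1$. Then $4j\le\delta u+4$ and $n^{-8j}\le n^{-4}e^{-u}$, so
\[
\Pb(X_k>u)\le\Pb\big(X'>(1-\delta)u-7\big)+5n^{-3}e^{-u}.
\]
The same argument applies to $-F$. If $(1-\delta)u\ge7$, add the two bounds. Otherwise the lemma is trivial.
\end{proof}

To iterate this comparison, we use a quantity that depends only on the law of $|X|$ and behaves like a standard deviation under independent sums. For a bounded variable $X$ and $s\ge0$, let
\[
N_s(X)=\sqrt{\log\big(2\E\cosh(sX)-1\big)} .
\]

\begin{lemma}\label{lem:N}
\begin{enumerate}
\item If $X$ is centered, then $\log\E e^{\pm sX}\le N_s(X)^2$.
\item If $X$ and $\tilde X$ are independent and centered, then $N_s(X+\tilde X)^2\le N_s(X)^2+N_s(\tilde X)^2$.
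\item For a constant $y\ge0$, $N_s(|X|+y)\le N_s(X)+sy$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X$ is centered, then $\E e^{\pm sX}\ge1$ by Jensen's inequality. This proves the first point. It also shows that $|\E\sinh(sX)|\le v:=\E\cosh(sX)-1$. Define $\tilde v$ likewise for $\tilde X$. The addition formula for $\cosh$ gives
\[
2\E\cosh(s(X+\tilde X))-1\le2(1+v)(1+\tilde v)+2v\tilde v-1=(1+2v)(1+2\tilde v),
\]
which is the second point.

For the third, define $r\ge0$ by $\cosh r=\E\cosh(sX)$. By concavity of $z\mapsto\sqrt{z^2-1}$ on $[1,\infty)$, we have $\E\sinh(s|X|)\le\sinh r$. Hence $\E\cosh(s|X|+sy)\le\cosh(r+sy)$. It remains to check that $h(r)=\sqrt{\log(2\cosh r-1)}$ is $1$-Lipschitz on $[0,\infty)$. For $r>0$ and $z=2\cosh r-1$,
\[
h'(r)^2=\frac{(z-1)(z+3)}{4z^2\log z}\le\frac{z-1}{z\log z}\le1 .\qedhere
\]
\end{proof}

Let $0\le s\le1/136$ and $s'=(1-\delta)s$. Multiply the inequality of Lemma~\ref{lem:dec} by $s'\sinh(s'u)$ and integrate over $u\ge0$. We obtain
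\[
\E\cosh(s'X_k)\le\E\cosh\big(s(|X'|+7)\big)+\frac{10}{n^3}\,\frac{s'^2}{1-s'^2}\le\E\cosh\big(s(|X'|+7)\big)+\frac{s^2}{2}.
\]
Thus $N_{s'}(X_k)\le N_s(|X'|+7)+s$, and Lemma~\ref{lem:N} yields
\begin{equation}\label{eq:rec}
N_{(1-\delta)s}(X_k)\le\sqrt{N_s(X_{k_1})^2+N_s(X_{k_2})^2}+8s .
\end{equation}

Fix $s\in[0,1/136]$ and set
\[
v_r=\max_{k\le n\wedge2^rm}N_{(1-\delta)^rs}(X_k).
\]
By Lemma~\ref{lem:tail} and (F3), $v_0^2\le2\max_{k\le m}(\E\cosh(sX_k)-1)\le Cs^2$. Every $k\le n\wedge2^{r+1}m$ is a sum of two nonnegative integers not exceeding $n\wedge2^rm$. So \eqref{eq:rec}, applied with $(1-\delta)^rs$ in place of $s$, gives $v_{r+1}\le\sqrt2\,v_r+8s$. It follows that $v_r\le C2^{r/2}s$ for all $r$.

Let $r\ge0$ be the smallest integer with $2^rm\ge n$. Then $2^r\le2n/m$ and $r\le2\log n$, so $(1-\delta)^r\ge e^{-2\delta r}\ge e^{-4}$. With $\sigma=(1-\delta)^rs$, Lemma~\ref{lem:N} gives
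\[
\log\E e^{\pm\sigma X_n}\le v_r^2\le C\sigma^2\,\frac nm .
\]
Every $\sigma\in[0,e^{-4}/136]$ is of this form for some $s\in[0,1/136]$. This completes the proof of Theorem~\ref{th:conc}.\qed

\end{document}
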